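\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rel}{\textup{\textsc{Rel}}}
\newcommand{\Greedy}{\textup{\textsc{GreedyTimeline}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Sharing the Charge:\\
A Direct Proof of the Greedy Guarantee for Timeline Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the greedy algorithm of the
\textsc{TimeMachine} system (Althoff et al., 2015) finds a timeline with at
least one third of the optimal relevance. The task is to maximize a monotone
submodular function while placing at most $n$ events in every time window of
a fixed length. The original proof shows that this constraint is a
$2$-system and then invokes the general greedy theorem for $p$-systems. We
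replace both steps by one double count: (1)~every rejected event lost to at
least $n$ selected events close to it, and (2)~every selected event is close
to at most $2n$ events of an optimal timeline. The proof uses no outside
results and applies to every $n$, every monotone submodular objective, and
every way of breaking ties.
\end{abstract}

\section{Introduction}

A timeline has room for only a few of the events in a person's life, and
choices among these events interact in two ways. Consider a novelist. Once
the timeline shows the publication of her best-known book, a prize for the
same book tells the reader less. The box for the publication also occupies
space, and it may leave no room for her wedding in the same year.

Althoff et al.~\cite{althoff} model the first effect by a submodular
relevance function and the second by a layout constraint, under which at
most $n$ boxes may be stacked. Their main theoretical result
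\cite[Theorem~3.4]{althoff} says that greedy selection achieves at least
$1/3$ of the optimum. The proof has two stages. The first compares the sizes
of maximal feasible sets, using an auxiliary deletion procedure and an
invariant, and concludes that the constraint is a $2$-system. The second
passes from sizes to objective values by citing the analysis of the greedy
algorithm on $p$-systems~\cite{calinescu,fisher}.

\xhdr{Present work}
We compare objective values directly. Both stages of the earlier proof
decide \emph{which} selected event should pay for a given rejected event,
and this decision can be avoided. It takes $n$ selected events to block an
event, and the algorithm preferred each of them to the event they block. We
let each pay a $1/n$ share. No selected event is asked for more than $2n$
shares, so $n$ cancels.

This note contributes:
\begin{enumerate}
\item A self-contained proof of the $1/3$ guarantee by double counting
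(Section~\ref{sec:guarantee}).
\item An example showing that the count gives the best constant for every
$n\ge1$ (Section~\ref{sec:tight}).
\item A one-paragraph proof of the $2$-system property
(Appendix~\ref{sec:appendix}), although the guarantee no longer depends on
it.
\end{enumerate}

\section{Event Selection}
\label{sec:selection}

Sections~\ref{sec:submodular} and~\ref{sec:relevance} describe the objective
of~\cite{althoff}, and Section~\ref{sec:algorithm} describes the constraint
and the algorithm. Section~\ref{sec:guarantee} proves the guarantee.
Throughout, $E$ is a finite set of events and $\tau(e)\in\mathbb{R}$ is the
timestamp of $e\in E$. Timestamps need not be distinct.

\subsection{Submodular Functions}
\label{sec:submodular}

For $f:2^E\to\mathbb{R}$, write $f_S(e)=f(S\cup\{e\})-f(S)$ for the
\emph{gain} of $e$ at $S$. The function $f$ is \emph{monotone submodular} if
\[
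0\le f_B(e)\le f_A(e)
\qquad\text{whenever } A\subseteq B\subseteq E \text{ and } e\in E\setminus B.
\]
For such an $f$ and any $S,T\subseteq E$, adding the events of
$T\setminus S$ to $S$ one at a time gives the standard
inequality~\cite{nemhauser}
\begin{equation}
f(T)\;\le\; f(S\cup T)\;\le\; f(S)+\sum_{a\in T\setminus S}f_S(a).
\label{eq:submodular}
\end{equation}

\subsection{Relevance Function}
\label{sec:relevance}

For a fixed subject $s$, the relevance $\Rel(s,T)$ of a set $T\subseteq E$
is defined in~\cite{althoff} as a non-negative linear combination of five
terms, each of the form
\begin{equation}
\sum_{v\in\phi(T)}c(v),
\qquad\text{where }\phi(T)=\{\phi(e): e\in T\}.
\label{eq:coverage}
\end{equation}
Here $\phi(e)$ is an attribute of $e$: its related entity (in the terms
\textsc{E2E} and \textsc{G2E}), its entity path (\textsc{E2EPath}), its
timestamp (\textsc{E2D}), or its time path (\textsc{E2DPath}). The score
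$c(v)$ is a co-occurrence score truncated at zero, an average of such
scores, or a query frequency. In each case it is non-negative and does not
depend on $T$.

\begin{lemma}
\label{lem:relevance}
The function $\Rel(s,\cdot)$ is monotone submodular, and
$\Rel(s,\emptyset)=0$.
\end{lemma}

\begin{proof}
The sum~\eqref{eq:coverage} is empty when $T=\emptyset$. Its gain for $e$ at
$T$ is $c(\phi(e))$ if $\phi(e)\notin\phi(T)$, and $0$ otherwise. This gain
is non-negative and cannot increase as $T$ grows. Non-negative linear
combinations keep these properties.
\end{proof}

\subsection{Layout Constraint and Optimization Algorithm}
\label{sec:algorithm}

Fix a length $t_w>0$, the time spanned by one box, and an integer $n\ge1$,
the height of a stack.\footnote{If $n=0$, only the empty set is feasible. If
$t_w=0$, every set is feasible. In these degenerate cases the algorithm is
trivially optimal.} A \emph{window} is an interval $[t,t+t_w)$ with
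$t\in\mathbb{R}$, and we say that it contains an event if it contains the
timestamp of that event. A set $T\subseteq E$ is \emph{feasible} if every
window contains at most $n$ events of $T$.

An event $e\notin S$ is \emph{available} at $S$ if $S\cup\{e\}$ is feasible.
The algorithm \Greedy{} starts from $S=\emptyset$. As long as some event is
available, it adds to $S$ an available event of largest gain $f_S(e)$,
breaking ties arbitrarily. We write $\hat T$ for its output and $T^*$ for a
feasible set maximizing $f$.

\subsection{Approximation Guarantee}
\label{sec:guarantee}

\begin{theorem}
\label{thm:main}
If $f$ is monotone submodular and $f(\emptyset)=0$, then
$f(T^*)\le 3f(\hat T)$. In particular, for every subject $s$, \Greedy{}
achieves
\[
\Rel(s,\hat T)\;\ge\;\tfrac13\,\Rel(s,T^*).
\]
\end{theorem}

\begin{proof}
For $g\in\hat T$, let $\delta(g)\ge0$ be the gain of $g$ at the moment it was
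selected, so that $\sum_{g\in\hat T}\delta(g)=f(\hat T)$. Call two events $a$
and $g$ \emph{close}, written $a\sim g$, if $|\tau(a)-\tau(g)|<t_w$.

\smallskip
\emph{Every rejected event lost to $n$ close events.}
Let $a\notin\hat T$. Let $S$ be the first set in the run at which $a$ is
unavailable; it exists because no event is available at $\hat T$. Since $S$
is feasible and $S\cup\{a\}$ is not, some window contains $a$ and $n$ events
of $S$. Each such event $g$ is close to $a$, and it was added to an earlier
set $S'$, at which $a$ was still available. The greedy rule and
submodularity give $\delta(g)\ge f_{S'}(a)\ge f_{\hat T}(a)$. Hence
\begin{equation}
f_{\hat T}(a)\;\le\;\frac1n\sum_{g\in\hat T:\;g\sim a}\delta(g).
\label{eq:share}
\end{equation}

\emph{Every event $g$ is close to at most $2n$ events of $T^*$,} since these
lie in the two windows $[\tau(g)-t_w,\tau(g))$ and $[\tau(g),\tau(g)+t_w)$.

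\smallskip
So when we sum~\eqref{eq:share} over $a\in T^*\setminus\hat T$, each
$\delta(g)$ occurs at most $2n$ times. With~\eqref{eq:submodular},
\[
f(T^*)-f(\hat T)
\;\le\;\sum_{a\in T^*\setminus\hat T}f_{\hat T}(a)
\;\le\;\frac{2n}{n}\sum_{g\in\hat T}\delta(g)
\;=\;2f(\hat T).
\]
By Lemma~\ref{lem:relevance}, this applies to $f=\Rel(s,\cdot)$.
\end{proof}

\section{Evaluating the Bound}
\label{sec:tight}

One might expect such a coarse count to lose something when $n$ is large.
The following example shows that it does not.

\begin{theorem}
\label{thm:tight}
For every $n\ge1$ there are an objective of the form~\eqref{eq:coverage} and
a run of \Greedy{} with $f(T^*)=3f(\hat T)>0$.
\end{theorem}

\begin{proof}
Let $t_w=3$. Take four groups $L,M,R,D$ of $n$ events each, with timestamps
$-2,0,2,6$ respectively. Give the events of $L\cup M\cup R$ distinct related
entities, and give the $i$th event of $D$ the same related entity as the
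$i$th event of $M$. Let $f(T)$ count the distinct related entities in $T$.

No gain exceeds $1$, so the algorithm may begin by selecting all of $M$.
Then the events of $L\cup R$ are unavailable and those of $D$ have gain $0$,
so $f(\hat T)=n$. The set $L\cup R\cup D$ is feasible and covers all $3n$
entities.
\end{proof}

Better tie-breaking cannot improve the constant. If we add
$\varepsilon|T\cap M|$ to $f(T)$, with $\varepsilon>0$, then every run begins
with $M$ and achieves at most $(1+\varepsilon)/3$ of the optimum.

\section{Related Work}

The greedy algorithm on independence systems was analyzed by Korte and
Hausmann~\cite{korte} for linear objectives. For monotone submodular
objectives, the ratio $1/(p+1)$ goes back to Fisher, Nemhauser, and
Wolsey~\cite{fisher}, and Calinescu et al.~\cite[Appendix~B]{calinescu} give
a proof for all $p$-systems. Mestre~\cite{mestre} introduced extendible
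systems, which offer another general route to greedy guarantees through an
exchange property. In timeline summarization, Martschat and
Markert~\cite{martschat} apply the general theory to a different constraint,
which limits the number of dates and the number of sentences per date. Each
of these routes needs a structural result about the constraint followed by a
general theorem about the algorithm.

Direct charging arguments are also well established. For $n=1$, our proof is
the folklore argument that charges a rejected element to the neighbor that
blocked it, as for greedy matching. Spreading a charge over the elements
that fill a capacity is a familiar device from the dual analysis of greedy
$b$-matching. The argument closest in form to ours that we know is that of
Chekuri and Quanrud~\cite[Remark~4.1]{chekuri}. They too start
from~\eqref{eq:submodular}, bound each gain by a sum over neighbors, and
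exchange the sums. Their argument concerns pairwise conflicts in a graph and
a primal-dual algorithm. What we add is the observation that equal shares
handle overlapping windows of any capacity with no loss in the constant.

The problem, the algorithm, and the statements of Lemma~\ref{lem:relevance},
Theorem~\ref{thm:main}, and Theorem~\ref{thm:system} are due to Althoff et
al.~\cite{althoff}, whose proof of the guarantee is the only earlier one we
know. The two geometric facts that we use also occur inside their appendix:
a blocked event has $n$ events near it, and two windows hold at most $2n$
events of a feasible set. Our proof is simpler in three respects. First, it
applies these facts to gains, so it needs no deletion procedure, no
invariant, and no comparison of maximal feasible sets. Second, it does not
use the $p$-system theorem, and it constructs no assignment of optimal
events to greedy steps. Third, it never orders the events in time. Indeed,
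if events lie in $\mathbb{R}^d$ and windows are the translates of
$[0,t_w)^d$, the same proof with the maximum norm and $2^d$ windows in place
of two gives the ratio $1/(2^d+1)$.

\section{Future Work}

\noindent\textbf{Boxes of different widths.}
The bound $2n$ relies on equal widths, since one wide box can block many
narrow ones. For arbitrary widths and $n=1$, the algorithm
of~\cite{chekuri} achieves the ratio $1/4$. It would be interesting to know
whether equal shares extend that analysis to stacks of any height.

\section{Conclusions}

The $1/3$ guarantee for greedy timeline generation follows from one count.
A rejected event is blocked by $n$ close events that the algorithm preferred
to it, and a selected event is close to at most $2n$ optimal events. The
optimum therefore exceeds the greedy value by at most twice the greedy
value, and this can happen for every stack height.

\begin{thebibliography}{9}

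\bibitem{althoff}
T.~Althoff, X.~L. Dong, K.~Murphy, S.~Alai, V.~Dang, and W.~Zhang.
TimeMachine: Timeline generation for knowledge-base entities.
In \emph{KDD}, 2015. Full version with appendix: arXiv:1502.04662.

\bibitem{calinescu}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem{chekuri}
C.~Chekuri and K.~Quanrud.
Independent sets in elimination graphs with a submodular objective.
arXiv:2307.02022, 2023.

\bibitem{fisher}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{korte}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

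\bibitem{martschat}
S.~Martschat and K.~Markert.
A temporally sensitive submodularity framework for timeline summarization.
In \emph{CoNLL}, 2018. arXiv:1810.07949.

\bibitem{mestre}
J.~Mestre.
Greedy in approximation algorithms.
In \emph{ESA}, 2006.

\bibitem{nemhauser}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\end{thebibliography}

\appendix
\section{Appendix: Proof of the 2-System Property}
\label{sec:appendix}

Nothing above uses this appendix. We include it for readers who want the
structural result \cite[Theorem~3.2]{althoff} for its own sake. The proof
rests on the classical observation that a minimal cover by intervals covers
no point three times. A \emph{base} of $Y\subseteq E$ is an inclusion-maximal
feasible subset of $Y$.

\begin{theorem}
\label{thm:system}
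Any two bases $A$ and $B$ of a set $Y\subseteq E$ satisfy $|A|\le2|B|$. That
is, the feasible sets form a $2$-system.
\end{theorem}

\begin{proof}
Call a window \emph{full} if it contains $n$ events of $B$. Since $B$ is
maximal, every event of $A\setminus B$ lies in a full window. Choose a
smallest family of full windows that together contain $A\setminus B$. No
point lies in three of them, because among three windows with a common point
the middle one is contained in the union of the other two. A full window
contains no more events of $A$ than of $B$, and hence no more events of
$A\setminus B$ than of $B\setminus A$. Summing over the family gives
$|A\setminus B|\le2|B\setminus A|$, and so
$|A|\le|A\cap B|+2|B\setminus A|\le2|B|$.
\end{proof}

\end{document}
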